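# Stabilizing Switched Linear Systems from Quantized Outputs with a Zoom Fixed in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuous-time switched linear system with stabilizable and observable modes. The switching signal has an average dwell time and is known to the controller. The output passes through a quantizer with a bounded dead zone and a "zoom" parameter. Earlier designs adjust the zoom on line; we show that it can be fixed in advance if the controller probes the plant. For large average dwell times, a single zoom function serves all such plants and quantizers, however coarse. If the quantizer keeps the signs of large output components, any bounded positive zoom that tends to zero will do. If, in addition, each mode is observable from the outputs that the input influences, stabilization is possible under exactly the same dwell-time constraints as with the unquantized state. For sign-preserving quantizers the overshoot factor for large initial states is $\exp(O(\sqrt{\log|x(0)|}))$. This order is optimal for exponentially unstable plants under periodic sampling, componentwise saturation and a bounded prescribed zoom.

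## 1 INTRODUCTION

This paper asks how much on-line adjustment a quantizer needs in order to stabilize a switched system. In the method of Brockett and Liberzon [1, 2], the quantizer zooms out until it captures the state and then zooms in. Wakaiki and Yamamoto [3, Theorem 2.4] extended this method to switched systems with quantized outputs, and later allowed state jumps [4]. Their theorem needs a large ratio of quantizer range to quantization error, a large average dwell time, and a zoom that reacts to the measurements and to every switch.

Sampled-data schemes [5, 6, 7] also rescale the quantizer on line. The sharpest dwell-time result known to us is that of Berger and Jungers [8]. They retain the average dwell time certified for a given homogeneous state feedback, and they need only samples of the mode. Their coder, however, measures the whole state and adapts its range to it.

Here the zoom is a prescribed function of time, so the sensor needs neither the mode nor any feedback. Under the plant assumptions of [3], which allow uncontrollable modes, we obtain the following.

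- The condition on the range-to-error ratio is removed. For large average dwell times, one zoom function works for all plants and all quantizers of [3] (Theorem 2.4).
- If saturation preserves signs, every bounded positive zoom that tends to zero works. Zooming out is unnecessary, and periodic samples with three levels per channel suffice (Theorem 2.2).
- If also the outputs influenced by the input make each mode observable, the sufficient dwell-time bound is replaced by a necessary and sufficient condition (Corollary 2.3).
- Convergence comes with an explicit transient bound. Its order is optimal for exponentially unstable plants with periodic sampling, componentwise saturation and bounded zoom (Theorem 2.5).

The price is a different controller. In [3] an observer-based controller is given and the zoom is designed. We take the zoom as given and design the controller.

Using the input to extract information from a coarse sensor is an old idea. See Delchamps [9], Koplon and Sontag [10] and, for one-bit localization of unstable systems, [11]. Closest to our method are Kreisselmeier [12] and Grip, Saberi and Wang [13]. They stabilize a single controllable and observable mode by driving its outputs out of saturation, where these are measured exactly.

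Switching creates a further obstacle. A switch during a probe leaves a large displacement, which the next mode may be unable to remove. We overcome it by probing in rare, short bursts, each of which gains $b$ bits of accuracy while amplifying the state only polynomially in $b$. A similar contest between polynomial and exponential factors is used for pole placement in [14]. Between bursts we follow a model trajectory, as in [8]. The use of switch-free intervals, and of the dead zone for Lyapunov stability, follows [3, 5].

Section 2 describes the closed loop and states the results. Sections 3 and 4 contain the proofs. Section 5 gives examples, two of which show that our additional hypotheses cannot be dropped. Section 6 concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced norm, and $\log^+r=\log\max\{r,1\}$. For a bounded function $\mu$ on $[0,\infty)$ we set $\bar\mu(t)=\sup_{s\ge\max\{t,0\}}\mu(s)$ for $t\in\mathbb R$.

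## 2 QUANTIZED OUTPUT FEEDBACK WITH A PRESCRIBED ZOOM

### 2.1 Switched linear systems

The plant is
$$\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x, \tag{2.1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^d$. The signal $\sigma$ takes values in a finite set $\mathcal P$ and is right-continuous and piecewise constant. Let $N_\sigma(t,s)$ count its switches in $(s,t]$. Given $\tau_a>0$ and $N_0\ge1$, let $\mathcal S$ be the set of signals with the average dwell time property [15]
$$N_\sigma(t,s)\le N_0+\frac{t-s}{\tau_a}\qquad(t>s\ge0). \tag{2.2}$$
This set is invariant under forward time shifts. We call $[s,t]$ *switch-free* if $N_\sigma(t,s)=0$. The transition matrix of $\dot x=A_\sigma x$ from time $0$ is $\Phi_\sigma(t)$.

**Assumption 2.1.** Each pair $(A_p,B_p)$ is stabilizable, and each pair $(C_p,A_p)$ is observable.

Let $\mathcal R_p$ be the controllable subspace of mode $p$, and let $c_{p,i}$ be the $i$th row of $C_p$. Channel $i$ is *active* in mode $p$ if $c_{p,i}(sI-A_p)^{-1}B_p\not\equiv0$, that is, if $c_{p,i}$ does not vanish on $\mathcal R_p$. Define
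$$\mathcal U_p=\{a:\ c_{p,i}A_p^ja=0\text{ for all active }i\text{ and all }j\ge0\}.$$
For the exact dwell-time result we shall require
$$\mathcal U_p=\{0\}\qquad(p\in\mathcal P). \tag{2.3}$$
Under Assumption 2.1, a mode satisfies this if all its channels are active, if it is controllable, or if $d=1$ and $B_p\ne0$.

A *full-information law* produces $u(t)$ from $t$, $x(0)$ and $\sigma|_{[0,t]}$. Every well-posed causal state feedback defines such a law, whether it is static, dynamic or nonlinear. Let $\lambda^*(\mathcal S)$ be the supremum of those $\lambda>0$ for which some full-information law and some constant $\Theta_0$ give
$$|x(t)|\le\Theta_0e^{-\lambda t}|x(0)|\qquad(\sigma\in\mathcal S,\ x(0)\in\mathbb R^n,\ t\ge0).$$
If there is no such $\lambda$, set $\lambda^*(\mathcal S)=0$.

### 2.2 Quantizer

The *reading* at time $t$ is $\mu(t)\,q(y(t)/\mu(t))$, where $\mu(t)>0$ is the zoom. We call $q:\mathbb R^d\to\mathbb R^d$ *admissible* if, for some $0<\Delta_0\le M$,
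$$|y|\le\Delta_0\ \Rightarrow\ q(y)=0,\qquad\quad |y|>M\ \Rightarrow\ q(y)\ne0. \tag{2.4}$$
Every quantizer of [3] is admissible, whatever its range-to-error ratio. An admissible $q$ is *sign-preserving* if also
$$|y_i|>M\ \Rightarrow\ y_i\,q_i(y)>0\qquad(i=1,\dots,d). \tag{2.5}$$
We say that $q$ *saturates componentwise* if each $q_i$ depends only on $y_i$ and is constant on $(M,\infty)$ and on $(-\infty,-M)$.

The usual saturating uniform quantizer with a dead zone has all three properties. So does the three-level quantizer, defined by $q_i(y)=\operatorname{sgn}y_i$ for $|y_i|>1$ and $q_i(y)=0$ otherwise.

### 2.3 Construction of controllers

A *controller* is a deterministic causal map from $\sigma$ and the readings to a locally integrable input. Its design may use the plant matrices, $\tau_a$, $N_0$, $\Delta_0$, $M$ and the function $\mu$. It is *$h$-sampled* if it uses only the readings at times $0,h,2h,\dots$. As in [3], $\sigma$ is available at all times.

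Our controllers have two stages. In the "waiting" stage, $u=0$ until a time $t_0$ at which a nonzero reading has been seen. The "probing" stage consists of *cycles* $[t_k,t_{k+1}]$, where $t_k=t_0+kT$.

Cycle $k$ works with a guessed bound $E_k$ on $|x(t_k)|$, called its *radius*, and it may report an *overflow*. It also has a factor $\gamma_k\in[\gamma_{\min},G]$, determined by $\sigma$ on the cycle, where $0<\gamma_{\min}\le1\le G$. Given a positive nonincreasing sequence $\omega_k$, we set $E_0=\omega_0$ and
$$E_{k+1}=\begin{cases}\max\{\gamma_kE_k,\ \omega_{k+1}\}&\text{if cycle }k\text{ has no overflow},\\ 2^jGE_k&\text{if cycle }k\text{ has the }j\text{th overflow}.\end{cases} \tag{2.6}$$
Thus $E_k\ge\omega_k$ for all $k$. The radius is internal to the controller and has no effect on $\mu$.

### 2.4 Main results

A controller *stabilizes* (2.1) on $\mathcal S$ if the following two properties hold.

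*Convergence to the origin:* For each $r>0$, the supremum of $|x(t)|$ over $\sigma\in\mathcal S$ and $|x(0)|\le r$ is bounded in $t$ and tends to $0$ as $t\to\infty$.

*Lyapunov stability:* For each $\varepsilon>0$ there is $\delta>0$ such that $|x(0)|<\delta$ implies $|x(t)|<\varepsilon$ for all $t\ge0$ and $\sigma\in\mathcal S$.

**Theorem 2.2.** *Let Assumption 2.1 hold, let $q$ be sign-preserving, and let $\mu:[0,\infty)\to(0,\infty)$ be any bounded function. Suppose that either*

*(a) $\tau_a\ge\tau_*$ and $\lambda=\lambda_1$, where $\tau_*,\lambda_1>0$ are the constants in (3.5), which depend only on the plant matrices; or*

*(b) condition (2.3) holds and $0<\lambda<\lambda^*(\mathcal S)$.*

*Then there are $h,\Theta>0$, independent of $\mu$, and an $h$-sampled controller such that, for all $\sigma\in\mathcal S$, $x(0)$ and $t\ge0$,*
$$|x(t)|\le\Theta e^{-\lambda t}|x(0)|\exp\left(\Theta\sqrt{\log^+\frac{|x(0)|}{\bar\mu(0)}}\right)+\Theta\sup_{0\le s\le t}e^{-\lambda(t-s)}\bar\mu(s). \tag{2.7}$$
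*If $\mu(t)\to0$, this controller stabilizes (2.1) on $\mathcal S$.*

In case (b), every rate $\lambda<\lambda^*(\mathcal S)$ is therefore achieved when $\mu(t)=O(e^{-\lambda t})$. For constant $\mu$, (2.7) gives the global ultimate bound $\Theta\mu$.

**Corollary 2.3.** *Let Assumption 2.1 and (2.3) hold, let $q$ be sign-preserving, and let $\mu>0$ be bounded with $\mu(t)\to0$. For each $\tau_a>0$ and $N_0\ge1$, the following are equivalent:*

1. *for some $h>0$, an $h$-sampled controller stabilizes (2.1) on $\mathcal S$;*
2. *some full-information law achieves convergence to the origin on $\mathcal S$;*
3. *$\lambda^*(\mathcal S)>0$.*

Without sign preservation, all bounded prescribed zooms may fail (Example 5.2). An unbounded one always works for slow switching.

**Theorem 2.4.** *There is a piecewise constant function $\mu_*$ with the following property. For every plant satisfying Assumption 2.1 and every admissible $q$, there is $\tau_*'$, independent of $N_0$, such that for $\tau_a\ge\tau_*'$ some controller stabilizes (2.1) on $\mathcal S$ with $\mu=\mu_*$. This controller takes a bounded number of readings per unit time.*

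The last theorem concerns what no controller can do.

**Theorem 2.5.** *(a) Let $q$ be admissible, let $\inf\mu>0$, and let $\Phi_\sigma$ be unbounded for some $\sigma\in\mathcal S$. Then no controller achieves Lyapunov stability.*

*(b) Let $q$ saturate componentwise, and let $\mu$ be bounded. Suppose that $\|\Phi_\sigma(t)\|\ge e^{\alpha t}$ for some $\sigma\in\mathcal S$, some $\alpha>0$ and all large $t$. Then for each $h>0$ there is $c>0$ such that, under this $\sigma$ and any $h$-sampled controller, there are arbitrarily large initial states with*
$$\sup_{t\ge0}|x(t)|\ge|x(0)|\exp\left(c\sqrt{\log|x(0)|}\right).$$

Both instability hypotheses hold if some $A_p$ has an eigenvalue with positive real part.

## 3 The proof of Theorem 2.2

Fix integers $\Gamma\ge\max\{1,\max_p\|A_p\|\}$ and $H\ge\max\{1,e^\Gamma\max_p\|C_p\|\}$. Then
$$\|C_pe^{A_pt}\|\le H,\qquad\|C_p(e^{A_pt}-e^{A_ps})\|\le H\Gamma|t-s|\qquad(s,t\in[0,1]). \tag{3.1}$$
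Let $\Pi_p$ be the orthogonal projection onto $\mathcal U_p^\perp$. We start with three facts about a single mode. A maximum over the empty set is taken to be zero.

**Lemma 3.1.** *Under Assumption 2.1 there is $\tau_0\in(0,1]$ such that the following hold for all $p$ and $0<\tau\le\tau_0$.*

*(i) The restriction of $A_p$ to its invariant subspace $\mathcal U_p$ is Hurwitz.*

*(ii) For all $a\in\mathbb R^n$ and $s\in[0,1]$,*
$$\max_{i\ \mathrm{active},\ 0\le j<n}|c_{p,i}e^{A_p(s+j\tau)}a|\ge\tau^n|\Pi_pa|,\qquad\max_{0\le j<n}|C_pe^{A_pj\tau}a|\ge\tau^n|a|.$$

*(iii) For each active $i$ there is a smooth solution $(\pi,v)$ of $\dot\pi=A_p\pi+B_pv$ that vanishes outside $(-\tau/2,\tau/2)$ and satisfies $c_{p,i}\pi(0)=1$ and $\sup|\pi|\le\tau^{-n}$. We call it a probe of width $\tau$.*

**Proof.** We omit the index $p$.

(i) The subspace $\mathcal U\cap\mathcal R$ is $A$-invariant, and both the active and the inactive rows annihilate it. By observability it is $\{0\}$. Hence $A|_{\mathcal U}$ is similar to a restriction of the map induced by $A$ on $\mathbb R^n/\mathcal R$. That map is Hurwitz by stabilizability.

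(ii) Let $D_\tau=(e^{A\tau}-I)/\tau$, which tends to $A$ as $\tau\to0$. For active $i$, the number $c_iD_\tau^ja$ depends only on $\Pi a$. The map $a\mapsto(c_iA^ja)_{i\text{ active},\,j<n}$ is injective on $\mathcal U^\perp$. Therefore $\max_{i,j}|c_iD_\tau^ja|\ge c|\Pi a|$ for some $c>0$ and all small $\tau$. The binomial formula gives
$$|c_iD_\tau^ja|\le(2/\tau)^{n-1}\max_{l<n}|c_ie^{Al\tau}a|.$$
Also $\Pi a=\Pi e^{-As}\Pi e^{As}a$, so $|\Pi e^{As}a|\ge e^{-\Gamma}|\Pi a|$. Thus the first maximum in (ii) is at least $ce^{-\Gamma}(\tau/2)^{n-1}|\Pi a|$, which suffices for small $\tau$. The same argument with all rows proves the second inequality.

(iii) Choose $w\in\mathbb R^m$ such that the polynomial $c_i\operatorname{adj}(sI-A)Bw$ is nonzero, and let $gs^k$ be its leading term. Fix a smooth function $\psi$ supported in $(-1/2,1/2)$ and equal to $1$ near $0$. With $\partial=d/dt$, put
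$$\varphi(t)=\frac{t^k\psi(t/\tau)}{k!\,g},\qquad\pi=\operatorname{adj}(\partial I-A)Bw\varphi,\qquad v=\det(\partial I-A)w\varphi.$$
Then $(\partial I-A)\pi=Bv$ and $c_i\pi(0)=1$. Only derivatives of $\varphi$ of order less than $n$ enter $\pi$, so $\sup|\pi|=O(\tau^{1-n})$. ∎

The next lemma obtains $b$ bits in a fixed time. For integers $N\ge1$ and $b\ge2$ with $1/(Nnb)\le\tau_0$, define
$$\tau=\frac1{Nnb},\quad\kappa=\frac{\tau^n}{12H},\quad h=\frac{\tau\kappa^3}{6dH^2\Gamma},\quad P=e^\Gamma\left(1+\frac{4H}{\kappa h^n}\right). \tag{3.2}$$
The numbers $1/\kappa$, $\tau/h$ and $1/h$ are integers. For fixed $N$, the number $P$ is a polynomial in $b$.

**Lemma 3.2.** *Let Assumption 2.1 hold and let $q$ be sign-preserving. Consider a slot $[t',t'+1/N]$, where $t'$ is a multiple of $h$, and a radius $E\ge2^bM\bar\mu(t')/\kappa$. There is an $h$-sampled procedure with the following properties, where $a=x(t')$.*

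*(i) $|x(t)|\le P\max\{|a|,E\}$ throughout the slot, for every switching signal.*

*(ii) If the slot is switch-free with mode $p$, the final state is $e^{A_p/N}a$. In that case the procedure either reports an overflow, which happens only if $|a|>E$, or returns $\hat a$ with $|\Pi_pa-\hat a|\le2^{-b}E$.*

**Proof.** Take $t'$ as the time origin. First assume that the slot is switch-free, and omit $p$.

The procedure has rounds $l=0,\dots,b-1$, each of length $n\tau$. It keeps an estimate $\hat a\in\mathcal U^\perp$, initially $0$. In round $l$, write
$$s=ln\tau,\qquad\rho=2^{-l}E,\qquad r=\Pi a-\hat a,\qquad\beta_{ij}=c_ie^{A(s+j\tau)}r.$$

*Tests.* A test of the active channel $i$ at the level $\ell$ and the sampling time $t$ applies the probe of width $h$, centered at $t$ and multiplied by $-(c_ie^{At}\hat a+\ell\kappa\rho)$. Probes centered at different sampling times have disjoint supports. Hence
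$$y_i(t)=c_ie^{At}r-\ell\kappa\rho.$$
The answer is "$+$" if the $i$th component of the reading is positive, and "$-$" otherwise. Since $M\mu(t)\le\kappa\rho$, (2.5) shows that "$+$" implies $y_i(t)\ge-\kappa\rho$ and that "$-$" implies $y_i(t)\le\kappa\rho$.

For each $j=0,\dots,n-1$, use the sampling times immediately after $s+j\tau$ to test every active channel at every integer level with $|\ell|\le2H/\kappa$. There are at most $5dH/\kappa$ such tests. They are completed within a time
$$6dHh/\kappa=\tau\kappa^2/(H\Gamma)\le\tau.$$
By (3.1), $|c_ie^{At}r-\beta_{ij}|\le\kappa^2|r|$ at each of them.

*One round.* The round *succeeds* if, for every $(i,j)$, some level $\ell$ has answer "$+$" while $\ell+1$ has answer "$-$". If $|r|\le\rho$, it does succeed. Indeed, the lowest level then gives $y_i\ge H\rho>\kappa\rho$, and the highest gives $y_i\le-H\rho$.

Now suppose that the round succeeds, with no assumption on $r$. Put $\hat\beta_{ij}=\ell\kappa\rho$ for the level found. Then
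$$|\hat\beta_{ij}|\le2H\rho,\qquad|\beta_{ij}-\hat\beta_{ij}|\le2\kappa\rho+\kappa^2|r|.$$
Lemma 3.1(ii) gives $12H\kappa|r|\le3H\rho+\kappa^2|r|$, and so
$$|r|\le\rho/(2\kappa),\qquad|\beta_{ij}-\hat\beta_{ij}|\le3\kappa\rho. \tag{3.3}$$
Choose $\hat r\in\mathcal U^\perp$ minimizing $\max_{i,j}|c_ie^{A(s+j\tau)}\hat r-\hat\beta_{ij}|$. The minimum is at most $3\kappa\rho$. Using Lemma 3.1(ii) again, we get $|r-\hat r|\le6\kappa\rho/\tau^n\le\rho/2$. Replace $\hat a$ by $\hat a+\hat r$.

*Conclusion.* If round $0$ fails, then $|a|>E$; stop probing and report an overflow at the end of the slot. If round $0$ succeeds, then by induction every round succeeds, and the final error is at most $2^{-b}E$. All probes vanish at the end of the slot. This proves (ii).

By (3.3) for round $0$, every estimate satisfies $|\hat a|\le E/\kappa$. Every probe multiplier is therefore at most $4HE/\kappa$ in modulus, and
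$$|x(t)-e^{At}a|\le4HE/(\kappa h^n).$$
If a switch occurs, set $u=0$ for the rest of the slot and report nothing. Until that switch the trajectory is the one just studied, and afterwards its norm grows at rate at most $\Gamma$. This proves (i). ∎

We now assemble cycles. Write $V_k=\max\{|x(t_k)|,E_k\}$.

**Lemma 3.3.** *In either case of Theorem 2.2, there are integers $N,b,T$, constants $\gamma_{\min}$, $G$, $\Theta_1\ge1$, and an $h$-sampled cycle, with $h$ as in (3.2), such that the following hold whenever $t_k$ is a multiple of $h$ and $E_k\ge2^bM\bar\mu(t_k)/\kappa$:*

- *(C1) $|x(t)|\le GV_k$ on $[t_k,t_{k+1}]$.*
- *(C2) An overflow occurs only if $|x(t_k)|>E_k$.*
- *(C3) If there is no overflow, then $|x(t_{k+1})|\le\gamma_kV_k$.*
- *(C4) $\gamma_l\cdots\gamma_{k-1}\le\Theta_1e^{-\lambda(k-l)T}$ for $l<k$.*

**Proof.** Take $t_k$ as the time origin and omit the index $k$.

*Case (a).* Let $N=1$, and choose $K_p$ with $A_p+B_pK_p$ Hurwitz. By Lemma 3.1(i) we can fix an integer $T\ge2$, and then a large $b$, such that for all $p$
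$$2e^\Gamma\|e^{(A_p+B_pK_p)(T-1)}\|+\|e^{A_pT}(I-\Pi_p)\|\le\tfrac18,\qquad e^{\Gamma T}2^{-b}\le\tfrac18. \tag{3.4}$$
Run Lemma 3.2 on $[0,1]$ with radius $E$. If it returns $\hat a$, apply
$$u(t)=K_pe^{(A_p+B_pK_p)(t-1)}e^{A_p}\hat a\qquad(1\le t<T).$$
After an overflow or a switch, set $u=0$ for the rest of the cycle.

Since $|\hat a|\le2V$, (C1) holds with a constant $G\ge1$ that depends only on the plant. Lemma 3.2 gives (C2). If there is neither an overflow nor a switch, then with $a=x(0)$,
$$x(T)=e^{(A_p+B_pK_p)(T-1)}e^{A_p}\hat a+e^{A_pT}(I-\Pi_p)a+e^{A_pT}(\Pi_pa-\hat a),$$
and (3.4) gives $|x(T)|\le V/4$. So (C3) holds with $\gamma=1/4$ on switch-free cycles and $\gamma=G$ on the others. Define
$$\tau_*=T\log_2(4G),\qquad\lambda_1=(\log2)/T. \tag{3.5}$$
If $\tau_a\ge\tau_*$, the product of $j$ consecutive factors is at most
$$4^{-j}(4G)^{N_0+jT/\tau_a}\le(4G)^{N_0}2^{-j}.$$
This is (C4).

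*Case (b).* Fix $\lambda_0\in(\lambda,\lambda^*(\mathcal S))$ and a full-information law with rate $\lambda_0$. Let the columns of $U_\sigma(t)$ and $X_\sigma(t)$ be the inputs and states that this law produces from the standard basis vectors. By superposition, the causal input $U_\sigma(t)z$ produces the state $X_\sigma(t)z$ from any initial state $z$. For some $\Theta_0$ we have $\|X_\sigma(t)\|\le\Theta_0e^{-\lambda_0t}$ on $\mathcal S$.

Let $N=\lfloor N_0+1/\tau_a\rfloor+1$ and $b=\lceil2(\Gamma+\lambda_0)\rceil T$, where the large integer $T$ is chosen below. Then $e^{\Gamma T}2^{-b}\le e^{-\lambda_0T}$.

Divide $[0,1]$ into $N$ equal slots. By (2.2), at least one is switch-free. Run Lemma 3.2 in slot $l=0,1,\dots$ with radius $P^lE$, and stop at the end $s\le1$ of the first switch-free slot. By induction, the state has norm at most $P^lV$ at the start of slot $l$, and at most $P^NV$ on $[0,s]$. An overflow in slot $l$ therefore implies $V>E$, which is (C2). After an overflow, set $u=0$.

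Otherwise put $\hat x=e^{A_p/N}\hat a$. Since $\Pi_p=I$ by (2.3),
$$|x(s)-\hat x|\le e^\Gamma2^{-b}P^NV,\qquad|\hat x|\le2e^\Gamma P^NV.$$
Apply $u(t)=U_{\sigma(s+\cdot)}(t-s)\hat x$ on $[s,T)$. The difference between $x(t)$ and $X_{\sigma(s+\cdot)}(t-s)\hat x$ is a free motion, so
$$|x(t)|\le e^\Gamma P^N\left(2\Theta_0e^{-\lambda_0(t-s)}+e^{-\lambda_0T}\right)V\qquad(s\le t\le T).$$
In particular,
$$|x(T)|\le e^\Gamma(2\Theta_0e^{\lambda_0}+1)P^Ne^{-\lambda_0T}V.$$
Here $N$ is fixed and $P$ is a polynomial in $T$. We can thus choose $T$ so that the right side is at most $e^{-\lambda T}V$. Then (C3) and (C4) hold with $\gamma=e^{-\lambda T}$. With $T$ fixed, the preceding bounds give (C1) for some $G\ge1$. ∎

The last lemma uses only (2.6) and (C1)–(C4).

**Lemma 3.4.** *The number $J$ of overflows satisfies $J\le1+\sqrt{2\log_2(V_0/E_0)}$, and $J=0$ if $V_0=E_0$. Moreover,*
$$V_k\le\Theta_1\max\left\{\left(\frac{2G}{\gamma_{\min}}\right)^Je^{-\lambda kT}V_0,\ \ \max_{0\le l\le k}e^{-\lambda(k-l)T}\omega_l\right\}. \tag{3.6}$$

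**Proof.** Let $R_k=V_k/E_k\ge1$. A cycle without overflow gives $R_{k+1}\le R_k$, by (C3). The $j$th overflow requires $R_k>1$ and gives $R_{k+1}\le\max\{1,2^{-j}R_k\}$, by (C2) and (C1). So $R_k$ is nonincreasing, and a $j$th overflow can occur only if $2^{j(j-1)/2}<R_0$. This proves the claims on $J$.

Let $k_*\le\infty$ be the first index with $R_{k_*}=1$.

- If $k+1<k_*$, then $V_{k+1}=|x(t_{k+1})|$. This is at most $\gamma_kV_k$ without an overflow, and at most $GV_k$ with one.
- If $k+1\ge k_*$, then $V_{k+1}=E_{k+1}$. Without an overflow this is at most $\max\{\gamma_kV_k,\omega_{k+1}\}$. An overflow is possible only if $k+1=k_*$, and then $V_{k+1}\le2^JGV_k$.

Thus the factor $2^J$ is incurred at most once, and no overflow follows a step in which $\omega$ enters. Bound $G$ by $(G/\gamma_{\min})\gamma_k$ at each overflow, iterate, and apply (C4). ∎

### 3.1 The proof for convergence to the origin

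#### 3.1.1 The "waiting" stage

Keep $u=0$ until the first sampling time $t_0\le\infty$ with a nonzero reading. In both cases of Lemma 3.3 we have $nh\le1/(Nb)\le\tau_a/2$. By (2.2), among any $\lfloor2N_0\rfloor+1$ consecutive intervals of length $nh$, one is switch-free. Put
$$W=(\lfloor2N_0\rfloor+2)nh,\qquad F=M\max\{e^{\Gamma W}h^{-n},\ 2^b/\kappa\}.$$

Let $W\le t\le t_0$. Then $[t-W,t]$ contains a switch-free interval $[s,s+nh]$ in which $s$ is a sampling time. The readings at $s,\dots,s+(n-1)h$ vanish, so $|y|\le M\bar\mu(t-W)$ at these times. Lemma 3.1(ii) gives $|x(s)|\le h^{-n}M\bar\mu(t-W)$. Hence
$$|x(t)|\le F\bar\mu(t-W)\qquad(W\le t\le t_0). \tag{3.7}$$
For $t\le\min\{W,t_0\}$ we have $|x(t)|\le e^{\Gamma W}|x(0)|$. These two bounds imply (2.7) for $t\le t_0$.

#### 3.1.2 The "probing" stage

If $t_0<\infty$, run the cycles of Lemma 3.3 with the update (2.6) and $\omega_k=F\bar\mu(t_k-W)$. The definition of $F$ ensures that the radii are large enough.

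Let $\mu_\lambda(t)$ denote the supremum in (2.7). For $t\in[t_k,t_{k+1}]$ and $l\le k$,
$$|x(t)|\le GV_k,\qquad e^{-\lambda(k-l)T}\omega_l\le Fe^{\lambda(T+W)}\mu_\lambda(t).$$
It remains to bound the first term in (3.6).

If $V_0=E_0$, then $J=0$, and that term equals the one with $l=0$. If $V_0>E_0$, then (3.7) forces $t_0<W$. In this case
$$E_0=F\bar\mu(0),\qquad V_0\le e^{\Gamma W}|x(0)|,\qquad e^{-\lambda kT}\le e^{\lambda(T+W)}e^{-\lambda t},$$
and the bound on $J$ yields the first term of (2.7).

None of the constants depends on $\mu$, so (2.7) is proved. If $\mu(t)\to0$, then $\mu_\lambda(t)\to0$, and convergence to the origin follows. ∎

### 3.2 The proof for Lyapunov stability

Let $\mu(t)\to0$ and $\varepsilon>0$. Choose $t_\varepsilon\ge W$ with $G\Theta_1F\bar\mu(t_\varepsilon-W)<\varepsilon$. Then choose $\delta>0$ with
$$e^{\Gamma t_\varepsilon}\delta<\varepsilon,\qquad He^{\Gamma t_\varepsilon}\delta\le\Delta_0\min_{0\le kh\le t_\varepsilon}\mu(kh).$$
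Suppose $|x(0)|<\delta$. By (2.4), all sampled readings up to $t_\varepsilon$ vanish. Hence $t_0>t_\varepsilon$, and $|x(t)|<\varepsilon$ on $[0,t_\varepsilon]$.

For $t_\varepsilon\le t\le t_0$, the same bound follows from (3.7). If $t_0<\infty$, (3.7) also gives $V_0=E_0$. Then (C1) and (3.6) show that $|x(t)|\le G\Theta_1\omega_0<\varepsilon$ for $t\ge t_0$. This completes the proof of Theorem 2.2. ∎

**Proof of Corollary 2.3.** Theorem 2.2(b) gives 3 ⇒ 1. A full-information law can compute the readings and imitate any sampled controller, so 1 ⇒ 2.

Assume 2, and form $U_\sigma$ and $X_\sigma$ from the basis vectors as in Lemma 3.3. Then $\sup_{\sigma\in\mathcal S}\|X_\sigma(t)\|$ is bounded, and it is at most $1/2$ at some time $T>0$. Restart the linear law from $x(kT)$ at each time $kT$. By shift invariance of $\mathcal S$, this achieves the rate $(\log2)/T$, which proves 3. ∎

## 4 The proofs of Theorems 2.4 and 2.5

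### 4.1 The proof of Theorem 2.4

*The zoom.* For $j=1,2,\dots$, divide $[j-1,j)$ into $j$ equal parts. On each part, let $\mu_*$ take the values $2^i$, $i=-j^3,\dots,j^3$, for equal lengths of time. For any $h>0$, this function has the following property.

(Z) If $t\ge2/h$, then on every closed interval of length $h$ in $[t,\infty)$, $\mu_*$ takes each value $2^i$ with $i$ an integer and $|i|\le t^3$.

*Constants.* Put
$$\tau=\min\{\tau_0,1/(2n)\},\quad\eta=\frac{\tau^n}{2H\Gamma},\quad D=\frac{2M}{\tau^n},\quad\theta=\frac1{4e^\Gamma D}.$$
The windows $I_j=[j\tau,j\tau+\eta]$, $0\le j<n$, are disjoint and lie in $[0,1/2]$. By Lemma 3.1(ii) and (3.1), for any $s_j\in I_j$ and $\nu>0$,
$$\max_j|C_pe^{A_ps_j}a|\le M\nu\quad\Rightarrow\quad|a|\le D\nu. \tag{4.1}$$

By stabilizability, the distance from $e^{A_pt}z$ to $\mathcal R_p$ tends to zero uniformly for $|z|\le1$. So there are an integer $T\ge2$ and finite sets $Z_p\subset\mathcal R_p$ such that every point $e^{A_p(T-1)}z$ with $|z|\le1$ lies within $\Delta_0\theta/(2H)$ of $Z_p$. Let $L$ be the largest cardinality of these sets, and put $h=\eta/(3L)$.

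*A cycle.* Given the radius $E$, let $\nu$ be the power of two in $(\theta E/2,\theta E]$. Assume for now that $\mu_*$ takes the value $\nu$ on every interval of length $h$ in the cycle. After a switch, set $u=0$ for the rest of the cycle. While the mode remains $p$, proceed as follows.

Apply $u=0$ for a time $T-1$. Call the resulting state $a$, and measure time from this instant. Divide each $I_j$ into $L$ pieces of length $3h$, and assign a separate piece to each $z\in Z_p$. In the middle third of that piece, pick a time $s$ at which the zoom equals $\nu$.

On $[s-h,s+h]$, steer the forced response from $0$ to $-Ee^{A_ps}z$ at time $s$, and back to $0$. This is possible because the target lies in $\mathcal R_p$. Then
$$y(s)=C_pe^{A_ps}(a-Ez).$$
*Accept* $z$ if all $n$ of its readings vanish. Report an overflow if no point is accepted.

If the state at the start of the cycle has norm at most $E$, then some $z\in Z_p$ satisfies $|a-Ez|\le\Delta_0\nu/H$. By (2.4) this point is accepted, which proves (C2).

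If $z$ is any accepted point, (2.4) and (4.1) give $|a-Ez|\le D\nu\le e^{-\Gamma}E/4$. On $[1/2,1]$, steer the forced response to $-Ee^{A_p}z$. The final state is $e^{A_p}(a-Ez)$, whose norm is at most $E/4$.

All steering takes place over the fixed durations $h$ and $1/2$, so we may choose the inputs linear in their targets. Then (C1) holds with $G\ge1$ depending only on the plant, $\Delta_0$ and $M$. Take the factors $1/4$ and $G$ as in case (a) of Lemma 3.3. The computation there gives (C3) and (C4), with $\lambda=(\log2)/T$, whenever $\tau_a\ge\tau_*':=T\log_2(4G)$.

*Waiting.* Keep $u=0$, and ignore all readings before a large integer time $t_*$, fixed below. For each integer $k\ge t_*$, take one reading in each window $k+I_j$ at a time when $\mu_*=2^{-k}$. Let $t_0$ be the end of the first unit interval with a nonzero reading.

Put $W=\lfloor2N_0\rfloor+3$, and let $t_*+W\le t\le t_0$. Since $\tau_a\ge2$, the interval $[t-W,t-1]$ contains a switch-free interval $[k,k+1]$ with $k$ an integer. Its readings vanish, so (4.1) gives
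$$|x(t)|\le F2^{-t},\qquad F:=De^{\Gamma W}2^W. \tag{4.2}$$
From $t_0$ on, use the above cycles and the update (2.6) with $\omega_k=F2^{-t_k}$.

*Availability of the zoom values.* By (2.6),
$$F2^{-t_k}\le E_k\le FG^k2^{k(k+1)/2}.$$
Since $k\le t_k$, the value $\nu$ needed in cycle $k$ satisfies $|\log_2\nu|\le c(1+t_k^2)$, where $c$ depends only on $F$, $G$ and $\theta$. By (Z), all required values are available if $t_*\ge2/h$ is large enough.

*Stability.* Lemma 3.4 now applies. If $t_*+W\le t_0<\infty$, then $V_0=E_0$ by (4.2). If $t_0<t_*+W$, then $E_0$ is bounded below and $V_0$ is at most a constant times $1+|x(0)|$. Also $e^{-\lambda(t_k-t_l)}\omega_l\le Fe^{-\lambda t_k}$, because $\lambda\le\log2$. Together with (4.2), these facts give, for some $\Theta$,
$$|x(t)|\le\Theta e^{-\lambda t}(1+|x(0)|)\exp\left(\Theta\sqrt{\log^+|x(0)|}\right).$$
This proves convergence to the origin.

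Given $\varepsilon>0$, choose $t_\varepsilon\ge t_*+W$ with $G\Theta_1F2^{-t_\varepsilon}<\varepsilon$. For small $|x(0)|$, all readings taken up to $t_\varepsilon$ vanish, and $|x|<\varepsilon$ on $[0,t_\varepsilon]$. For later times, (4.2), (C1) and (3.6) give $|x|<\varepsilon$. ∎

### 4.2 The proof of Theorem 2.5

Fix $\sigma$ as in the statement, and write $\Phi=\Phi_\sigma$.

(a) Suppose that Lyapunov stability holds. Then $x(0)=0$ gives $x\equiv0$, so the input produced from zero readings satisfies $B_\sigma u=0$ almost everywhere. For every sufficiently small $x(0)$ we have $|x(t)|<\Delta_0\inf\mu/H$ for all $t$. All readings then vanish, and so $x(t)=\Phi(t)x(0)$. Hence $\Phi$ is bounded, a contradiction.

(b) *Choice of a direction.* Let $g_{k,i}=c_{\sigma(kh),i}\Phi(kh)$. If this row is nonzero, its norm is at least a fixed multiple of $e^{-\Gamma kh}$.

For a unit row $g$, the set of unit vectors $w$ with $|gw|<k^{-2}$ has spherical measure $O(k^{-2})$. Apply the Borel–Cantelli lemma to the normalized nonzero rows $g_{k,i}$ and to leading right singular vectors of $\Phi(kh)$. After discarding a further null set, we obtain a unit vector $w$ and $\beta>0$ such that
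$$|g_{k,i}w|\ge(H+1)e^{-\beta(k+1)}\quad\text{whenever }g_{k,i}\ne0,$$
and $|\Phi(kh)w|\ge2e^{\alpha kh/2}$ for all large $k$. These choices do not involve the controller.

*A saturated record.* Feed the controller the following artificial readings. At time $kh$, channel $i$ gives the saturated value on the side $\operatorname{sgn}(g_{k,i}w)$, or the value at $y_i=0$ if $g_{k,i}=0$. Let $f$ be the response of the plant, from the zero state, to the resulting input. Put
$$Y_k=\max\{1,\ 2M\bar\mu(0),\ |f(0)|,\dots,|f(kh)|\},\qquad r_k=e^{\beta(k+1)}Y_k.$$
For $j\le k$ and $g_{j,i}\ne0$,
$$|r_kg_{j,i}w|\ge(H+1)Y_k>|c_{\sigma(jh),i}f(jh)|+M\mu(jh).$$
If $g_{j,i}=0$, then $c_{\sigma(jh),i}=0$. By induction on $j$, the true readings from $x(0)=r_kw$ agree with the artificial ones up to time $kh$. Consequently,
$$x(t)=r_k\Phi(t)w+f(t)\qquad(0\le t\le(k+1)h). \tag{4.3}$$

*The overshoot.* For this solution let $\Omega_k=\sup_t|x(t)|/r_k$. Evaluating (4.3) at $kh$ and at $(k+1)h$ gives, for large $k$,
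$$\Omega_k\ge e^{\alpha kh/2},\qquad Y_{k+1}\le r_k\left(\Omega_k+e^{\Gamma(k+1)h}\right).$$
Hence the increasing sequence $L_k=\log r_k$ satisfies, for large $k$,
$$L_{k+1}-L_k\le\beta(k+2)+\log\left(\Omega_k+e^{\Gamma(k+1)h}\right)\le K\log\Omega_k,$$
where $K$ depends only on $\alpha,\beta,\Gamma,h$.

Choose $c>0$ with $c^2<\alpha h/K$, and suppose that $\log\Omega_k\le c\sqrt{L_k}$ for all large $k$. Then $\sqrt{L_{k+1}}-\sqrt{L_k}\le Kc/2$ for these $k$, so
$$\alpha kh/2\le\log\Omega_k\le c\sqrt{L_k}\le Kc^2k/2+O(1).$$
This is impossible. Thus $\log\Omega_k>c\sqrt{\log r_k}$ for infinitely many $k$. Since $r_k\to\infty$, the claim follows. ∎

## 5 Examples

**Example 5.1.** The plant of [3, Section 4] is
$$A_1=\begin{bmatrix}1&0\\0&-4\end{bmatrix},\quad B_1=\begin{bmatrix}1\\0\end{bmatrix},\quad C_1=\begin{bmatrix}1&1\end{bmatrix},$$
$$A_2=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\end{bmatrix},\quad C_2=\begin{bmatrix}0&-1\end{bmatrix}.$$
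There, a range-to-error ratio of $200$ leads to a dwell-time bound of about $7.90$.

Mode 1 is not controllable, but (2.3) holds because $d=1$ and $B_p\ne0$. Let
$$V=x_1^2+(x_1+x_2)^2=2(x_1+x_2/2)^2+x_2^2/2.$$
In mode 1, the feedback $u=-2x_1+\frac32x_2$ gives $\dot V=-4(x_1+x_2/2)^2-4x_2^2\le-2V$. In mode 2, the feedback $u=-x_1-2x_2$ gives $\dot V=-2V$. Hence $\lambda^*(\mathcal S)\ge1$ for every $\mathcal S$.

By Theorem 2.2(b), the three-level quantizer with $\mu(t)=e^{-t}$ suffices for every $\tau_a>0$, every $N_0$ and every rate $\lambda\in(0,1)$.

**Example 5.2 (sign preservation cannot be dropped from Theorem 2.2).** Let $A_1=\operatorname{diag}(3,-1)$, $A_2=\operatorname{diag}(-1,3)$ and $C_p=I$, and let $B_p$ be the $p$th basis vector. Assumption 2.1 holds. Let $q$ be constant on $\{|y|>M\}$, as [3] permits, and let $\mu$ be bounded. For any $\tau_a>0$, let $\sigma$ start in mode 1 and switch at the multiples of $\tau_a$.

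Given a controller, let $f$ be the zero-state response to the input it produces from permanently saturated readings. Put $x=\Phi_\sigma x(0)+f$. On $[2k\tau_a,(2k+1)\tau_a)$ the input does not act on $x_2$, and
$$x_2(t)=e^{-(t-2k\tau_a)}\left(e^{2k\tau_a}x_2(0)+f_2(2k\tau_a)\right).$$
So $|x_2|>M\bar\mu(0)$ throughout this interval, unless $x_2(0)$ lies in a certain interval of length $O(e^{-2k\tau_a})$. The same holds for $x_1$ during mode 2.

These lengths are summable, so some $x(0)$ avoids all the exceptional intervals. The corresponding $x$ is a closed-loop solution with $|x(t)|>M\bar\mu(0)$ for all $t$.

**Example 5.3 (condition (2.3) cannot be dropped from Corollary 2.3).** Let $x=(z_1,z_2)\in\mathbb R^2\times\mathbb R^2$ and
$$D_1=\begin{bmatrix}-1&20\\0&-2\end{bmatrix},\quad D_2=\begin{bmatrix}-2&0\\20&-1\end{bmatrix},\quad S_1=\begin{bmatrix}1&20\\0&1\end{bmatrix},\quad S_2=\begin{bmatrix}1&0\\20&1\end{bmatrix}.$$
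The rows of $S_p$ are left eigenvectors of $D_p$. In mode $p\in\{1,2\}$ let
$$\dot z_p=D_pz_p,\qquad\dot z_{3-p}=D_pz_{3-p}+u,\qquad y=(S_pz_p,\ z_1-z_2).$$
Assumption 2.1 holds. The feedback $u=(D_{3-p}-D_p)z_{3-p}$ gives the same Hurwitz closed loop in both modes, so $\lambda^*(\mathcal S)>0$.

Take $\tau_a=1$, the three-level quantizer, a bounded $\mu$ and any sampled controller. Let $\sigma$ start in mode 1 and switch at the integers. The positive matrix $e^{D_2}e^{D_1}$ has a positive eigenvector $w$. Its eigenvalue $\Lambda$ is at least the $(2,2)$ entry, so $\Lambda\ge400(e^{-1}-e^{-2})^2>16$.

Start from $x(0)=r(w,w)$ with $r\in\mathbb R$. Then $z_1-z_2$ depends only on the input. As long as $|y_1|,|y_2|>M\bar\mu(0)$, the readings are therefore determined by two signs per unit interval. This leaves at most $16^{k+1}$ records up to the end of the period $[2k,2k+2)$.

On either half of that period, each of $y_1,y_2$ is a fixed exponential times an affine function of $r$. Its slope is at least a fixed positive multiple of $\Lambda^k$, and its intercept is determined by the earlier record. So the set of $r$ for which one of the two inequalities first fails in this period has measure $O((16/\Lambda)^k)$.

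These measures are summable. For some $r$ the inequalities never fail, and the state does not converge to the origin.

## 6 CONCLUDING REMARKS

For switched systems with stabilizable and observable modes and a known, sufficiently slow switching signal, the zoom need not react to either the output or the mode. With a sign-preserving quantizer, any bounded positive zoom that tends to zero suffices. Under (2.3), such a quantizer also places no restriction on the average dwell time beyond that of exact state feedback.

The controllers use an exact model, and their sampling periods may be very small and their probing inputs large. The function $\mu_*$ of Theorem 2.4 is unbounded and changes value increasingly often. We have not treated disturbances, input constraints or delays in the switching signal. The exact dwell-time condition for a bounded prescribed zoom when (2.3) fails remains open.
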